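# The Onset of Hard Error Bounds in Active Learning on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic, constructive active learning of hemispheres from noise-free labels, for uniformly distributed data on the unit sphere of $\mathbb{R}^N$. With fewer than $N$ labels, no generalization error below $1/2$ can be guaranteed. We ask what $N+r$ labels can guarantee, where $0\le r\le N$. If the learner selects its classifier, the optimal bound is $1/2-\Theta(\sqrt{(r+1)/N})$. If the bound has to cover every consistent classifier, it is $1/2-\Theta(r^2/N^2)$, provided that $r\ge 2\log_2N$. The impossibility half of the latter statement holds for smaller $r$ as well. Learners whose version spaces are simplices miss these improvements over $1/2$ by factors of order at least $\sqrt r$ and $r$, respectively. We also prove that, for $N\ge2$, exactly $N+1$ adaptive labels are needed to force the diameter of the version space below $\pi/2$. Non-adaptive learners, and the simplex algorithm of Henrich and Obermayer, need at least $2N-1$.

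**Keywords:** active learning, spherical subdivision, lower bounds, version space, membership queries

## 1. Introduction

A constructive active learner creates the data points whose labels it wants to see. Many guarantees for active learning hold with high probability (see Freund et al., 1997; Dasgupta et al., 2009; Hopkins et al., 2020). Henrich and Obermayer (2008) asked instead for *hard* bounds, valid for every true classifier and every run. The difference can be large. After the $N$ vectors of a random orthonormal basis have been labeled, the center of the resulting orthant typically has scalar product close to $\sqrt{2/\pi}$ with the true classifier. The labels only certify the value $1/\sqrt N$.

The simplex algorithm of Henrich and Obermayer starts from this orthant on $S^n\subset\mathbb{R}^N$, $N=n+1$, and repeatedly bisects a longest edge. Their Proposition 3 provides two hard bounds. The diameter of the version space controls the error of every consistent classifier, and the largest distance from a chosen center controls the error of that center. Their Proposition 4 describes a plateau: the diameter only drops below $\pi/2$ after a number of cuts between $n$ and $n(n+1)/2$. This raises the question: *How much of this slow start is caused by the use of simplices, and how much is the price of a hard bound?*

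We measure an error bound $e$ by its *advantage* $\cos(\pi e)$, which has the order of $1/2-e$. For $N+r$ noise-free labels, $0\le r\le N$, and uniformly distributed data, we obtain the following orders for the best guaranteed advantage.

| | arbitrary learners | version spaces are simplices |
|---|---|---|
| classifier selected by the learner | $\Theta\big(\sqrt{(r+1)/N}\big)$ | $\Theta\big(1/\sqrt N\big)$ |
| every consistent classifier | $O(r^2/N^2)$, attained if $r\ge2\log_2N$ | $O(r/N^2)$ |

The plateau itself turns out to be avoidable. If the first $N$ queries are chosen adaptively, a single further label brings the diameter below $\pi/2$. The quadratic law in the table shows that an approximate plateau remains for every learner.

Earlier work does not resolve this range of label budgets. Kelner (2020) used a theorem of Kearfott (1978) to prove a hard bound of $O(N\log(N/\varepsilon))$ labels for error $\varepsilon$ with a variant of the simplex algorithm. Chen et al. (2017) reduced the learning problem to planar searches, an idea that we use in Section 4. The tessellations of Plan and Vershynin (2014) take a sufficiently large multiple of $N$ hyperplanes. The standard lower bounds count the possible label sequences (Kulkarni et al., 1993; Dasgupta et al., 2009). Since $2^N$ caps of radius close to $\pi/6$ cover a high-dimensional sphere, counting does not exclude a constant advantage even for $r=0$.

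The closest results known to us come from convex geometry. The subspaces of Kashin (1977) and Garnaev and Gluskin (1984), together with the volume estimate of Carl and Pajor (1988), can be used to bound the upper left entry of the table. They lose a factor $\sqrt{\log(eN/(r+1))}$ on each side. We remove both losses. We know of no earlier result giving the quadratic law or the threshold $N+1$.

Section 2 fixes the setting, and Section 3 determines the exact length of the plateau. Section 4 presents the algorithm that attains the orders in the table. Sections 5 and 6 prove that no learner does better. A rounding argument is deferred to Appendix A.

## 2. A Geometric Setup for Hard Bounds

Let $N=n+1\ge2$. The classifier $c\in S^n$ assigns the label $1$ to $u$ if $\langle u,c\rangle\ge0$, and the label $0$ otherwise. For the uniform density, the probability of disagreement is
$$d^G(c,c')=\tfrac1\pi\arccos\langle c,c'\rangle$$
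(Henrich and Obermayer, 2008, Proposition 1).

A *learner* selects queries $u_1,u_2,\dots$, each as a function of the previous labels, and receives their labels under the unknown classifier $c^*$. Only the direction of a query matters, so we admit all nonzero vectors. A hard bound has to hold for every outcome of any random choices, so it suffices to consider deterministic learners.

Put $a_i=u_i$ if the label of $u_i$ is $1$, and $a_i=-u_i$ otherwise. The version space $V$, that is, the set of consistent classifiers, lies in the cone
$$C=\{x\in\mathbb{R}^N\mid\langle a_i,x\rangle\ge0\text{ for all }i\}.$$
We call $C$ *solid* if some point satisfies all these inequalities strictly. In this case $V$ is dense in $C\cap S^n$. If the current cone is solid, at least one answer to the next query keeps it solid.

**Definition 1 (Advantages)** *For a learner $\mathcal L$, let*
$$\rho(\mathcal L)=\min_V\ \max_{c\in S^n}\ \inf_{c^*\in V}\langle c,c^*\rangle,\qquad 
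\delta(\mathcal L)=\min_V\ \inf_{c,c^*\in V}\langle c,c^*\rangle,$$
*where $V$ ranges over its nonempty final version spaces. Let $\rho_N(m)$ and $\delta_N(m)$ be the suprema over all learners that use at most $m$ labels.*

Thus $\arccos\rho(\mathcal L)$ is the worst radius of a version space and $\arccos\delta(\mathcal L)$ is the worst diameter. Division by $\pi$ gives the two hard error bounds.

To guarantee advantages $\rho$ and $\delta$, it suffices to verify on each final cone, with a suitable unit vector $c$, the respective inequalities
$$\langle c,x\rangle\ge\rho\|x\|,\qquad\langle x,x'\rangle\ge\delta\|x\|\|x'\|\qquad(x,x'\in C).\tag{1}$$
Conversely, (1) holds with $\rho=\rho(\mathcal L)$ and $\delta=\delta(\mathcal L)$ on every solid final cone.

We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$. All vector norms are Euclidean, and $t_+=\max(t,0)$.

## 3. The Length of the Plateau

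We begin with an elementary observation.

**Proposition 2** *If $m<N$, then $\rho_N(m)\le0$ and $\delta_N(m)=-1$. Moreover, $\delta_N(N)=0$.*

**Proof** Answer up to $N-1$ queries so that the cone stays solid. Some $x\ne0$ is orthogonal to all of them. The cone contains $\pm x$, which proves the first statement.

After $N-1$ queries, choose $y\perp x$ satisfying all inequalities strictly. Answer the last query so that $\langle a_N,y\rangle\ge0$. The new cone is solid, as shown by $y+\eta a_N$ for small $\eta>0$. It contains $y$ and one of $\pm x$, so $\delta_N(N)\le0$. Querying an orthonormal basis attains $0$. ■

The simplex algorithm needs at least $N-1$ further labels to make $\delta$ positive. One is enough if the initial simplex is built with the last query in mind.

**Proposition 3** *For every $N\ge2$, we have $\delta_N(N+1)>0$.*

**Proof** The first $j$ queries will be a basis of $\mathbb{R}^j=\operatorname{span}(e_1,\dots,e_j)$. Let $C_j\subset\mathbb{R}^j$ be their cone. The learner maintains a nonzero linear form $\varphi=\langle f,\cdot\rangle$ on $\mathbb{R}^j$ such that
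$$B(x,x'):=\langle x,x'\rangle-\varphi(x)\varphi(x')>0\qquad\text{for all }x,x'\in C_j\setminus\{0\}.\tag{2}$$
For $j=1$, query $e_1$ and take $f=e_1/2$.

Given (2) with $j<N$, query $e_{j+1}-f$. If the label is $0$, replace $e_{j+1}$ and $f$ by their negatives. This leaves $B$ unchanged. In either case,
$$C_{j+1}=\{(x,z)\mid x\in C_j,\ \lambda\ge0\},\qquad\lambda:=z-\varphi(x).$$
The form $\ell(x)=\sum_{i\le j}\langle a_i,x\rangle$ is positive on $C_j\setminus\{0\}$. For a small $\eta>0$, put
$$\psi=\frac{z+\varphi}{\sqrt2}=\sqrt2\,\varphi+\frac{\lambda}{\sqrt2},\qquad\varphi_{\rm new}=\psi-\eta\ell .$$
Primes will denote values at a second point $(x',z')$. From $zz'+\varphi\varphi'=\psi\psi'+\lambda\lambda'/2$, we obtain
$$\langle x,x'\rangle+zz'-\varphi_{\rm new}\varphi_{\rm new}'
=\Big[B+\sqrt2\eta(\varphi\ell'+\ell\varphi')-\eta^2\ell\ell'\Big]+\frac{\lambda\lambda'}2+\frac{\eta}{\sqrt2}(\lambda\ell'+\ell\lambda').$$
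The bracket is bilinear in $x,x'$. By (2) and compactness, it is positive for all nonzero $x,x'\in C_j$ when $\eta$ is small enough. Hence all terms on the right are nonnegative. A nonzero point of $C_{j+1}$ has $x\ne0$ or $\lambda>0$, so for two such points at least one term is positive. This proves (2) for $j+1$.

When $j=N$, query $f$. On the final cone, $\varphi(x)\varphi(x')\ge0$, so (2) gives $\langle x,x'\rangle>0$ for nonzero $x,x'$. There are finitely many final cones, and compactness completes the proof. ■

Adaptivity is essential here. The next argument is the one behind the complement property in phase retrieval (Balan et al., 2006).

**Proposition 4** *A learner with $m$ queries fixed in advance can achieve $\delta(\mathcal L)>0$ if and only if $m\ge2N-1$.*

**Proof** If $m\le2N-2$, split the queries into two sets of size at most $N-1$. Choose $x\neq0$ orthogonal to the first set and $y\ne0$ orthogonal to the second, with $\langle x,y\rangle\le0$. The labels of a generic point near $x+y$ define a solid cone that contains both $x$ and $y$.

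For $m=2N-1$, choose vectors $u_i$ any $N$ of which are independent. After a linear transformation, $\sum_iu_iu_i^t=I$, so that $\langle x,y\rangle=\sum_i\langle u_i,x\rangle\langle u_i,y\rangle$. For nonzero $x,y$ in the same cone, all terms are nonnegative and at most $2N-2$ of them vanish. ■

## 4. Subdivisions of the Orthant

Proposition 3 makes no claim about the size of the advantage. For quantitative bounds we use the dimension coupling scheme of Chen et al. (2017), with a precision that increases from round to round. Put $\beta=2\sqrt2/\pi$.

**Proposition 5** *Let $k$ be a power of two, and let $b_1,\dots,b_k$ be orthonormal vectors with $\langle b_i,x\rangle\ge0$ on the current cone. With at most $2(k-1)$ further labels, one can find a unit vector $c$ in their span such that, on the new cone,*
$$\langle c,x\rangle\ge\beta\Big(\sum_i\langle b_i,x\rangle^2\Big)^{1/2}.$$

**Proof** In round $j=1,\dots,\log_2k$, group the current vectors into pairs. The projection of $x$ to the plane of a pair $b,b'$ lies in the quadrant between them. By $j$ bisections, locate it in a sector of angle $\pi/2^{j+1}$. Replace the pair by the unit bisector $b''$ of this sector. Then
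$$\langle b'',x\rangle\ge\cos(\pi/2^{j+2})\,\big(\langle b,x\rangle^2+\langle b',x\rangle^2\big)^{1/2}.$$
The new vectors are again orthonormal and nonnegative on the cone. Let $c$ be the vector left at the end. Viète's product gives $\prod_{j\ge1}\cos(\pi/2^{j+2})=\beta$. The number of labels is $\sum_{j\le\log_2k}jk/2^j=2k-\log_2k-2$. ■

We call this procedure *merging*. Let $N'=2^{\lceil\log_2N\rceil}<2N$, and embed $\mathbb{R}^N$ in $\mathbb{R}^{N'}$ by appending zeros. A query in $\mathbb{R}^{N'}$ is replaced by its projection to $\mathbb{R}^N$. If the projection vanishes, the label is known without asking.

**Definition 6 (Array algorithm)** *Fix a power of two $k\le N'$. Arrange the coordinates $x_{il}$ in $k$ rows and $L=N'/k$ columns.*

1. *Query the $N$ coordinate vectors, and reflect the axes so that all coordinates are nonnegative on the cone.*
2. *Merge the vectors $b_i=L^{-1/2}\sum_le_{il}$, $i=1,\dots,k$. Let $c=\sum_i\alpha_ib_i$ be the result. This is the selected classifier.*
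3. *Give column $l$ the score $y_l(x)=\sum_i\alpha_ix_{il}$. Split the columns into two halves, compare their total scores by one query, and keep a half with the larger total. Repeat until one column remains.*
4. *Merge the $k$ coordinate vectors of this column.*

The first two steps reduce the radius of the version space. The last two reduce its diameter.

**Proposition 7** *For $0\le r\le N$,*
$$\rho_N(N+r)\ge\frac1\pi\sqrt{\frac{r+1}N}.$$
*If in addition $r\ge2\log_2N$, then*
$$\delta_N(N+r)\ge\frac1{2048}\Big(\frac rN\Big)^2.$$

**Proof** The sum of the entries of a nonnegative row is at least its norm. Hence step 2 ensures
$$\langle c,x\rangle\ge\beta\|x\|/\sqrt L.\tag{3}$$
For the first claim, stop there, and take for $k$ the largest power of two with $2(k-1)\le r$. Then $k>(r+2)/4$ and $L<8N/(r+2)$, which gives the claim.

By (3), the scores add up to $\sqrt L\langle c,x\rangle\ge\beta\|x\|$. The column $l$ found in step 3 therefore satisfies $y_l(x)\ge\beta\|x\|/L$ on the whole cone. Let $\bar x$ be the restriction of $x$ to this column. Since $\sum_i\alpha_i^2=1$, we have $\|\bar x\|\ge\beta\|x\|/L$.

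After step 4, all nonzero vectors $\bar x$ lie within the angle $\arccos\beta$ of a common direction. As the remaining coordinates are nonnegative,
$$\langle x,x'\rangle\ge\langle\bar x,\bar x'\rangle\ge(2\beta^2-1)\frac{\beta^2}{L^2}\|x\|\|x'\|\ge\frac{\|x\|\|x'\|}{2L^2}.$$
Now take for $k$ the largest power of two with $8(k-1)\le r$. Steps 2 to 4 use at most
$$4(k-1)+\lceil\log_2N\rceil\le\lfloor r/2\rfloor+\lceil r/2\rceil=r$$
labels. Moreover, $k>r/16$, so $L<32N/r$. ■

## 5. An Adversary for Arbitrary Learners

In the orthant, the vector $(1,\dots,1)$ splits into two orthogonal parts, and each part splits into many unit vectors. We will find an approximate version of this structure in a final cone of any learner.

The first step is to construct a substitute $p$ for $(1,\dots,1)$. We use the volumetric barrier of Vaidya (1996) with regularizing terms, as in the cutting plane method of Lee et al. (2015). The constant per label in the next proposition is exact for the orthant. This is needed because the terms of order $N$ have to cancel later. Put $\theta=100/101$.

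**Proposition 8** *Every learner that uses at most $m$ labels has a solid final cone and a point $p$ with the following property. After a positive rescaling of the vectors $a_i$, we have $\langle a_i,p\rangle=1$ for all $i$, and*
$$\theta\|p\|^2+\ln\det\Big(I+100\sum_ia_ia_i^t\Big)\le m(\theta+\ln101).\tag{4}$$

**Proof** Suppose that $j$ queries have been answered and the cone is solid. On its interior, define
$$H(p)=I+100\sum_{i\le j}\frac{a_ia_i^t}{\langle a_i,p\rangle^2},\qquad\Psi_j(p)=\theta\|p\|^2+\ln\det H(p).$$
The function $\Psi_j$ tends to infinity at the boundary and at infinity, so it has a minimizer $p$. Since $\min\Psi_0=0$, it suffices to answer the next query so that the cone stays solid and the minimum increases by at most $\theta+\ln101$.

Rescale so that $\langle a_i,p\rangle=1$, and write $H=H(p)$. Choose the label for which the new vector $a$ satisfies $\langle a,p\rangle\ge0$, and rescale $a$ so that $a^tH^{-1}a=1$. Put
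$$v=H^{-1}a,\qquad t_i=\langle a_i,v\rangle,\qquad S=\sum_{i\le j}t_i^2.$$
Then $1=v^tHv=\|v\|^2+100S$, so $|t_i|\le1/10$. The point $p'=p+v$ satisfies $\langle a_i,p'\rangle=1+t_i>0$ and $\langle a,p'\rangle\ge1$. In particular, the new cone is solid.

We first estimate the old terms at $p'$. Let $H'=H(p')$ and $\sigma_i=100\,a_i^tH^{-1}a_i\in[0,1]$. By the concavity of $\ln\det$,
$$\ln\det H'-\ln\det H\le\sum_i\sigma_i\big((1+t_i)^{-2}-1\big)\le-2\sum_i\sigma_it_i+4S.$$
The derivative of $\Psi_j$ at $p$ in the direction $v$ vanishes, that is, $\theta\langle p,v\rangle=\sum_i\sigma_it_i$. Therefore,
$$\Psi_j(p')-\Psi_j(p)\le\theta\|v\|^2+4S=\theta-100\theta S+4S.\tag{5}$$

It remains to add the new term. Since $a=Hv=v+100\sum_it_ia_i$, the Cauchy–Schwarz inequality gives, for all $x$,
$$\langle a,x\rangle^2\le\Big(\|v\|^2+100\sum_it_i^2(1+t_i)^2\Big)\,x^tH'x\le(1+21S)\,x^tH'x .$$
Thus $a^t(H')^{-1}a\le1+21S$. The determinant formula for a rank one update yields
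$$\Psi_{j+1}(p')-\Psi_j(p')\le\ln\big(1+100(1+21S)\big)\le\ln101+21S.$$
Adding (5) and using $100\theta>25$ completes the proof. ■

**Slack coordinates.** Fix a learner that uses at most $N+r$ labels, $0\le r\le N$. Let $C$ and $p$ be given by Proposition 8. Keep only one inequality for each facet of $C$. Deleting the others cannot increase the determinant in (4). If the remaining vectors do not span $\mathbb{R}^N$, then $C$ contains a line and neither advantage is positive. We therefore assume that they span. Their number is then $M=N+s$ with $0\le s\le r$.

Let $A$ be the $M\times N$ matrix with these rows, and let $E\subset\mathbb{R}^M$ be its range. Then
$$C=\{x\mid Ax\ge0\},\qquad Ap=\mathbf 1:=(1,\dots,1),\qquad\operatorname{codim}E=s.$$
Let $Q$ be the positive semidefinite matrix with kernel $E^\perp$ for which $\|x\|^2=\langle Ax,QAx\rangle$. Its nonzero eigenvalues $q_1,\dots,q_N$ are the reciprocals of the eigenvalues of $A^tA$. With $b=1+\theta^{-1}\ln101<6$, inequality (4) gives
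$$\|p\|^2+\theta^{-1}\sum_{l=1}^N\ln(1+100/q_l)\le b(N+r).\tag{6}$$

To measure the deviation from an orthant, let $G$ be the symmetric matrix with the same eigenvectors as $Q$, with eigenvalues $g_l=\min(q_l,7)-1$ on $E$ and $0$ on $E^\perp$. Put $\gamma=(\sum_lg_l^2)^{1/2}$. Then $G\succeq-I$, and $Q\succeq I+G$ on $E$. At most $\gamma^2$ of the $q_l$ exceed $7$.

We use the restricted invertibility theorem of Bourgain and Tzafriri (1987), in the following form due to Spielman and Srivastava (2012). *If $\Pi$ is an orthogonal projection of rank $k$ on $\mathbb{R}^M$, there is a set $T$ of at least $\lfloor k/4\rfloor$ indices such that $\|\Pi\lambda\|^2\ge\frac{k}{4M}\|\lambda\|^2$ for all $\lambda$ supported in $T$.*

**Proposition 9** *In the above situation:*

1. $\|p\|^2\le12N$.
2. $\|p\|^2\le N+\operatorname{tr}G+6r-\gamma^2/200$.
3. *There is a set $T$ of at least $\lfloor N/8\rfloor$ indices such that $\|x\|\gtrsim\|Ax\|$ whenever $Ax$ is supported in $T$.*

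**Proof** The first claim is immediate from (6).

For the second, put $F(q)=b-\theta^{-1}\ln(1+100/q)$. Then (6) reads $\|p\|^2\le br+\sum_lF(q_l)$. We have $F(1)=F'(1)=1$ and, for $0<q\le7$,
$$-F''(q)=\frac{101(2q+100)}{q^2(q+100)^2}\ge\frac{101}{49\cdot107}>\frac1{100}.$$
Hence $F(q_l)\le1+g_l-g_l^2/200$ if $q_l\le7$. The same inequality holds if $q_l>7$, because then $F(q_l)<6$ and $g_l=6$. Summing over $l$ proves the claim.

By (6), the numbers $\ln(1+100/q_l)$ add up to at most $12N$. At least half of them are at most $24$, and for these $q_l\ge e^{-24}$. Let $\Pi$ be the projection onto the corresponding eigenvectors, and choose $T$ by restricted invertibility. Since $M\le2N$, we obtain
$$\|x\|^2\ge e^{-24}\|\Pi Ax\|^2\ge e^{-24}\|Ax\|^2/16$$
whenever $Ax$ is supported in $T$. ■

## 6. Cones with Few Facets

We keep the notation of Section 5. Call $x\in C$ *spread* if all entries of $Ax$ lie in $[0,2]$ and $\sum_{i\in T}(Ax)_i\ge|T|/2$. For example, $p$ is spread. If the cone has few facets, a spread point splits into pieces of large total length.

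**Proposition 10** *Suppose that $s+1\le2^{-15}N$. Every spread point is a finite sum of points $x_j\in C$ with*
$$\sum_j\|x_j\|\gtrsim\frac N{\sqrt{s+1}}.$$

**Proof** Let $x$ be spread. Consider all $y\in C$ for which $Ay$ agrees with $Ax$ outside $T$ and has the same sum over $T$. They form a bounded polytope containing $x$. In the coordinates $(Ay)_i$, $i\in T$, this polytope is described by nonnegativity and $s+1$ linear equations, of which $s$ express membership in $E$.

At a vertex $y$, at most $s+1$ of these coordinates are nonzero. Their sum is at least $|T|/2\ge N/32$, so
$$\|A(y-x)\|\ge\frac N{32\sqrt{s+1}}-2\sqrt{2N}\ge\frac N{64\sqrt{s+1}}.$$
By part 3 of Proposition 9, $\|y-x\|\gtrsim N/\sqrt{s+1}$.

Write $x=\sum_j\alpha_jy_j$ as a convex combination of vertices, and put $x_j=\alpha_jy_j$. The claim follows from
$$\sum_j\alpha_j\|y_j-x\|\le\sum_j\|x_j\|+\|x\|\le2\sum_j\|x_j\|.$$
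■

For the diameter, we also need two spread points with a small scalar product. In the orthant we could take $(\mathbf 1\pm\xi)/2$ for a balanced sign vector $\xi$. In general $\xi$ does not lie in $E$ and has to be corrected. The next proposition, proved in Appendix A, bounds the cost of the correction independently of $M$.

**Proposition 11** *Let $Z,W\subset\mathbb{R}^M$ be subspaces of codimensions at most $k_1$ and $k_2$, where $1\le k_1\le k_2$. For $\xi\in\{\pm1\}^M$, let $J(\xi)$ be the minimum of $\sum_i(2w_i^2+o_i)$ subject to*
$$w\in W\cap[-\tfrac14,\tfrac14]^M,\qquad o\in[0,\tfrac32]^M,\qquad z:=\big(\xi_i(1+w_i-o_i)\big)_{i}\in Z.$$
*If $\xi$ is uniformly distributed, then $\mathbb{E}J\lesssim\sqrt{k_1k_2}$.*

The constraints are always feasible, since one may take $w=0$ and $o=\mathbf 1$.

**Proposition 12** *There are spread points $x,x'\in C$ with $\langle x,x'\rangle\lesssim r+1$.*

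**Proof** Let $Z$ consist of the vectors in $E$ whose sum over $T$ is zero. Let $W$ consist of the vectors in $Z$ that are orthogonal to $\mathbf 1$, to $Q\mathbf 1$, and to all eigenvectors of $Q$ with eigenvalue above $7$. The codimensions are at most $s+1$ and $s+3+\gamma^2$. By Proposition 11,
$$\mathbb{E}J\lesssim s+1+\gamma\sqrt{s+1}.\tag{7}$$

For each $\xi$, take optimal $w,o,z$, and define $x,x'$ by
$$Ax=\tfrac12(\mathbf 1+w+z),\qquad Ax'=\tfrac12(\mathbf 1+w-z).$$
Both right hand sides lie in $E$ and have sum $|T|/2$ over $T$. From $0\le o_i\le3/2\le2(1+w_i)$ we get $|z_i|\le1+w_i\le5/4$. Hence $x$ and $x'$ lie in $C$ and are spread. Furthermore,
$$4\langle x,x'\rangle=\langle\mathbf 1+w,Q(\mathbf 1+w)\rangle-\langle z,Qz\rangle.$$

By the choice of $W$, the first term is at most $\|p\|^2+7\|w\|^2\le\|p\|^2+4J$.

The second term is at least $\|z\|^2+\langle z,Gz\rangle$. Since $\sum_iw_i=0$,
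$$\|z\|^2\ge\sum_i\big(1+2(w_i-o_i)\big)\ge M-2J.$$
The difference $\zeta=z-\xi$ satisfies $\|\zeta\|^2\le\sum_i(2w_i^2+2o_i^2)\le3J$. Using $G\succeq-I$, we find
$$\langle z,Gz\rangle\ge\langle\xi,G\xi\rangle-2\|G\xi\|\|\zeta\|-\|\zeta\|^2\ge\langle\xi,G\xi\rangle-\frac{\|G\xi\|^2}{400}-1203J.$$

Now $\mathbb{E}\langle\xi,G\xi\rangle=\operatorname{tr}G$ and $\mathbb{E}\|G\xi\|^2=\gamma^2$. Together with part 2 of Proposition 9 and $M\ge N$, this gives
$$4\,\mathbb{E}\langle x,x'\rangle\le\|p\|^2-M-\operatorname{tr}G+\frac{\gamma^2}{400}+1209\,\mathbb{E}J\le6r-\frac{\gamma^2}{400}+1209\,\mathbb{E}J.$$
Insert (7). The negative quadratic term absorbs the term linear in $\gamma$, up to a constant multiple of $s+1\le r+1$. Hence $\mathbb{E}\langle x,x'\rangle\lesssim r+1$, and some $\xi$ provides the required pair. ■

We arrive at the main result.

**Proposition 13** *Let $0\le s\le r\le N$. Suppose that a learner $\mathcal L$ uses at most $N+r$ labels, and that each of its solid final cones has at most $N+s$ facets. Then*
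$$\rho(\mathcal L)\lesssim\sqrt{\frac{s+1}N},\qquad\delta(\mathcal L)\lesssim\frac{(r+1)(s+1)}{N^2}.$$

**Proof** Take the cone of Section 5. If it contains a line, there is nothing to prove. Both bounds increase with $s$, so we may assume that the cone has exactly $N+s$ facets. Advantages never exceed $1$, so we may also assume that $s+1\le2^{-15}N$.

Suppose that $\rho=\rho(\mathcal L)>0$, and let $c$ be as in (1). Decompose $p=\sum_jx_j$ by Proposition 10. Then
$$\sqrt{12N}\ge\langle c,p\rangle\ge\rho\sum_j\|x_j\|\gtrsim\frac{\rho N}{\sqrt{s+1}}.$$

Suppose that $\delta=\delta(\mathcal L)>0$. Take $x,x'$ from Proposition 12, and decompose both by Proposition 10. Applying (1) to all pairs of pieces gives
$$r+1\gtrsim\langle x,x'\rangle=\sum_{j,l}\langle x_j,x_l'\rangle\ge\delta\sum_j\|x_j\|\sum_l\|x_l'\|\gtrsim\frac{\delta N^2}{s+1}.$$
■

**Proposition 14** *For $N\ge2$ and $0\le r\le N$,*
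$$\sqrt{\frac{r+1}N}\lesssim\rho_N(N+r)\lesssim\sqrt{\frac{r+1}N},\qquad\delta_N(N+r)\lesssim\frac{r^2}{N^2}.$$
*If $r\ge2\log_2N$, then also $\delta_N(N+r)\gtrsim r^2/N^2$.*

**Proof** Every learner satisfies the facet condition of Proposition 13 with $s=r$. Combine this with Proposition 7, and with Proposition 2 for $\delta_N(N)$. ■

**Relation to the simplex algorithm.** If all version spaces are simplices, Proposition 13 applies with $s=0$. For $1\le r\le N$, it gives
$$\rho(\mathcal L)\lesssim N^{-1/2},\qquad\delta(\mathcal L)\lesssim r/N^2.$$
This holds for every choice of the initial simplex, of the edges and of the cutting points. The initial orthant already has $\rho=N^{-1/2}$. In the worst case, the next $N$ cuts of the simplex algorithm therefore improve this advantage by at most a constant factor. With the same $2N$ labels, the array algorithm keeps both error bounds below $1/2$ by an absolute constant as $N\to\infty$.

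## 7. Conclusion

For noise-free labels and uniformly distributed data, we have separated two causes of the slow start of spherical subdivision. The exact plateau at diameter $\pi/2$ belongs to the algorithm, since $N+1$ adaptive labels suffice to leave it. A slow onset, however, is common to all hard bounds. With $r\le N$ labels beyond the dimension, the optimal advantage of a selected classifier has order $\sqrt{(r+1)/N}$, and the advantage guaranteed for all consistent classifiers is $O(r^2/N^2)$. Simplices cannot reach these orders when $r$ is large.

The quadratic bound is attained for $r\ge2\log_2N$. For $1\le r<2\log_2N$, we have shown that $\delta_N(N+r)$ is positive and at most of order $r^2/N^2$, but we have not determined its order. The absolute constants in Sections 5 and 6 are large and have not been optimized.

## Appendix A.

This appendix proves Proposition 11. Let $\psi(t)=\max(-1,\min(t,1))$, and let $h$ be the Huber function,
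$$h(t)=\psi(t)^2+2(|t|-1)_+ .$$
It is even and convex, with $h(0)=0$. We have
$$|\psi(t)-\psi(t')|^2\le\min\big((t-t')^2,4\big)\le4h(t-t').\tag{8}$$
For a vector $y$, write $h(y)=\sum_ih(y_i)$.

We first bound an offset Rademacher process (see Liang et al., 2015) by chaining. We use the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). *Let $\mathcal F\subset\mathbb{R}^M$ be bounded and contain $0$, and let $\mathcal N(\mathcal F,\alpha)$ be its Euclidean covering number at radius $\alpha$. For uniform signs $\xi$ and $v\ge0$, with probability at least $1-2e^{-v^2}$,*
$$\sup_{f\in\mathcal F}\langle\xi,f\rangle\lesssim\int_0^\infty\sqrt{\ln\mathcal N(\mathcal F,\alpha)}\,d\alpha+v\operatorname{diam}\mathcal F.$$

**Proposition 15** *Let $Y\subset\mathbb{R}^M\times\mathbb{R}^M$ be a subspace of dimension at most $k$, where $k\ge1$. Let $\chi:\mathbb{R}^2\to\mathbb{R}$ satisfy $\chi(0,0)=0$ and*
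$$|\chi(t_1,t_2)-\chi(t_1',t_2')|^2\le8\big(h(t_1-t_1')+h(t_2-t_2')\big).$$
*Then, for every $\tau>0$,*
$$\mathbb{E}\sup_{(y,y')\in Y}\Big[\sum_i\xi_i\chi(y_i,y_i')-\tau\big(h(y)+h(y')\big)\Big]\lesssim\frac k\tau.$$

**Proof** For $t>0$, the set $Y_t=\{(y,y')\in Y\mid h(y)+h(y')\le t\}$ is a symmetric convex body in $Y$. For $0<\alpha\le1$, the usual volume argument covers it by at most $(3/\alpha)^k$ translates of $\alpha Y_t$ with centers in $Y_t$. By convexity, $\alpha Y_t\subset Y_{\alpha t}$.

Let $\mathcal F_t$ be the image of $Y_t$ under coordinatewise application of $\chi$. It lies in the ball of radius $\sqrt{8t}$ around $0$, and $\mathcal N(\mathcal F_t,\sqrt{8\alpha t})\le(3/\alpha)^k$. Dudley's inequality provides an absolute constant $\kappa$ such that
$$\mathbb{P}\Big(\sup_{f\in\mathcal F_t}\langle\xi,f\rangle>\kappa\sqrt t\,(\sqrt k+v)\Big)\le2e^{-v^2}.\tag{9}$$

Let $\lambda\ge16\kappa^2k/\tau$, and suppose that the bracket in the statement exceeds $\lambda$ at some point of $Y$. Let $j\ge0$ be the least integer for which this point lies in $Y_t$ with $t=2^j\lambda/\tau$. At this point, the random sum exceeds $2^{j-1}\lambda$. Apply (9) with $v=\sqrt{2^j\lambda\tau}/(4\kappa)\ge\sqrt k$, and sum over $j$. The supremum in the statement thus exceeds $\lambda$ with probability at most
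$$\sum_{j\ge0}2\exp\Big(-\frac{2^j\lambda\tau}{16\kappa^2}\Big)\le4\exp\Big(-\frac{\lambda\tau}{16\kappa^2}\Big).$$
Integration over $\lambda$ completes the proof. ■

**Proof of Proposition 11** Introduce multipliers $y\in Z^\perp$ and $y'\in W^\perp$. The Lagrangian is
$$\sum_i\Big[\xi_iy_i+o_i(1-\xi_iy_i)+2w_i^2+w_i(\xi_iy_i+y_i')\Big].$$
It is convex in $(w,o)$ on a compact box and affine in the multipliers, so the minimax theorem applies. Minimizing in each coordinate gives
$$J(\xi)=\sup_{y,y'}\sum_i\Big[\xi_iy_i-\tfrac32(\xi_iy_i-1)_+-\tfrac18h(\xi_iy_i+y_i')\Big].$$
Since $t-\frac32(t-1)_+\le\psi(t)-\frac12(|t|-1)_+$ for all $t$, it follows that
$$J(\xi)\le\sup_{y,y'}\sum_i\big[\xi_i\psi(y_i)-P_i\big],\qquad P_i:=\tfrac12(|y_i|-1)_++\tfrac18h(\xi_iy_i+y_i')\ge0.\tag{10}$$

We claim that
$$h(y_i)+h(y_i')+6\xi_i\psi(y_i)\psi(y_i')\le104P_i.\tag{11}$$
Put $\alpha=(|y_i|-1)_+$ and $t=\xi_iy_i+y_i'$. Then $h(y_i)\le3\psi(y_i)^2+2\alpha$. Because $|y_i'|\le|y_i|+|t|$, we also have
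$$h(y_i')\le3\psi(y_i')^2+2(|y_i'|-2)_+\le3\psi(y_i')^2+2\alpha+h(t).$$
The left hand side of (11) is therefore at most
$$3\big(\psi(\xi_iy_i)-\psi(-y_i')\big)^2+4\alpha+h(t).$$
By (8), this is at most $4\alpha+13h(t)\le104P_i$, which proves the claim.

Let $0<\tau\le1/104$. Since $P_i\ge104\tau P_i$, inequalities (10) and (11) imply
$$J(\xi)\le\sup_{y}\Big[\sum_i\xi_i\psi(y_i)-\frac\tau2h(y)\Big]+6\tau\sup_{y,y'}\Big[-\sum_i\xi_i\psi(y_i)\psi(y_i')-\frac{h(y)+h(y')}{12}\Big].$$
By (8) and $|\psi|\le1$, both $\chi(t_1,t_2)=\psi(t_1)$ and $\chi(t_1,t_2)=-\psi(t_1)\psi(t_2)$ satisfy the assumption of Proposition 15. Apply it to the first supremum with $Y=Z^\perp\times\{0\}$, and to the second with $Y=Z^\perp\times W^\perp$. This gives
$$\mathbb{E}J\lesssim\frac{k_1}\tau+\tau(k_1+k_2).$$
The choice $\tau=\sqrt{k_1/k_2}/104$ proves the proposition. ■
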